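# How Many Bits Does Modulo Quantization Need? Two for D-PSGD and ½ log n for D²

Claude

*Autonomous unpublished manuscript*

## Abstract

Moniqua lets the workers of decentralized SGD exchange quantized parameters modulo a number $B$, with no additional memory. For $n$ workers and spectral gap $1-\rho$, its analysis uses about $\log_2(\log n/(1-\rho))$ bits per parameter on D-PSGD and $\log_2 n$ bits on $D^2$. It also asserts that one bit is enough once communication is damped. We determine how far these counts can be lowered. On $D^2$, rounding needs $(\frac12-\varepsilon)\log_2 n$ bits to decode correctly on bounded-degree expanders, however large the modulus and however small the gradients. The exponent $\frac12$ is optimal. On D-PSGD, exactly four quantization levels are needed on every network, and with two fixed levels the damped algorithm fails to converge. Retaining Moniqua's original error bound on D-PSGD takes $\log_2\log n\pm O(1)$ bits in the worst case, with no dependence on the spectral gap.

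## 1 Introduction

In decentralized training, neighboring workers hold similar models. Moniqua, due to Lu and De Sa [1], exploits this by sending only a quantized residue of each parameter modulo $B$. The receiver fills in the missing high-order part from its own model. Unlike most compression schemes, this requires no stored copies of other models.

The scheme is correct as long as neighbors stay within about $B/2$ of each other. Rounding errors can push neighbors apart, and enlarging $B$ at a fixed number of bits enlarges those errors in proportion. The analysis in [1] controls this feedback with an alphabet that grows with the network. It does so for D-PSGD [2] and for its bias-corrected variant $D^2$ [3].

This leaves a question: *is the growth of the alphabet caused by the analysis or by the algorithm?* The two base algorithms give opposite answers.

- We show that every fixed one-bit quantizer fails to converge under the parameters of [1, Theorem 3]. That theorem therefore does not hold as stated. (Section 3)
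- We prove that on D-PSGD two bits are necessary and sufficient for correct decoding, on every network and for all time. We also find the optimal modulus and the optimal trade-off between bits and accuracy on bounded-degree expanders. (Section 4)
- Our main result is that on $D^2$ the worst-case number of rounding levels is $n^{1/2-o(1)}$. The lower bound uses linear objectives with exact, arbitrarily small gradients. It holds for every modulus and survives damping. (Section 5)

**Intuition behind the lower bound.** $D^2$ is a second-order recursion, so its workers have momentum, and a rounding threshold acts on them like a wall. A worker that receives $k$ unit pulses hits the wall and emits about $2k$ pulses while rebounding. A chain of such workers turns one threshold crossing into a long pulse, much as a Galilean cannon transfers momentum through stacked balls. The long pulse makes a layer of a $q$-ary tree oscillate, and each higher layer amplifies the oscillation by about $\sqrt q$. The gradients serve only to place the workers. The amplitude is set by the grid spacing, so a coarser grid does not help.

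## 2 Related Work

**Table 1.** Bits per parameter when rounding to a uniform grid. In the last row the spectrum of $W$ is bounded away from $1$ and $-1/3$.

| Requirement | Bound in [1] | Sufficient (here) | Necessary (here) |
|---|---|---|---|
| D-PSGD, correct decoding | $\log_2\frac{\log n}{1-\rho}+O(1)$; one bit claimed with damping | $2$ | $2$ |
| D-PSGD, error bound of [1, Theorem 2] | $\log_2\frac{\log n}{1-\rho}+O(1)$ | $\log_2\log n+O(1)$ | $\log_2\log n-O(1)$ |
| $D^2$, correct decoding | $\log_2 n+O(1)$ | $\frac12\log_2 n+O(1)$ | $(\frac12-\varepsilon)\log_2 n$ |

**Compressed decentralized optimization.** Methods such as [4, 5, 6] compress differences from stored estimates. They use additional memory, and our lower bounds do not apply to them. Davies et al. [7] developed a randomized lattice form of modular coding with error detection, which Nadiradze et al. [8] used in asynchronous pairwise gossip. We know of no earlier lower bound on Moniqua's alphabet.

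**Quantized consensus.** Without gradients or a modulus, recursion (1) below is that of Frasca et al. [9]. El Chamie et al. [10] showed that, for suitable weights, it eventually confines all workers to a small interval. Berenbrink et al. [11] analyzed a load-balancing version and reached constant discrepancy per edge after $O(\log^2 n/(1-\rho))$ steps beyond the continuous balancing time. We follow them in comparing long time averages. We replace their potential argument by a maximum principle, which tolerates persistent adversarial input.

**String instability.** Linear vehicle chains with two integrators amplify disturbances exponentially [12], including chains with asymmetric two-way coupling [13]. The upper layers of our tree reduce to such a chain, and we owe that mechanism to these works.

**How this paper goes further.** Linear amplification alone gives no bit bound. It is proportional to the gradients, which a large modulus makes negligible next to one rounding cell. Rounding could then absorb the disturbance, as we prove it does for D-PSGD. For $D^2$ we show that rounding itself creates a disturbance which no later rounding errors can cancel.

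## 3 Setting and Notation

We use the assumptions of [1]. There are $n\ge2$ workers minimizing $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, starting from $0$. Each $f_i$ is $L$-smooth and $f\ge f^*$. Gradient samples $g_{k,i}$ are independent and unbiased, have variance at most $\sigma^2$, and have entries bounded by $G$. The step size $\alpha$ is constant.

The matrix $W$ is symmetric and doubly stochastic, with $\rho=\max(|\lambda_2|,|\lambda_n|)<1$. Put $\Lambda=I-W$ and $J=\mathbf 1\mathbf 1^\top/n$. A bar denotes the average over workers. Quantization acts on each coordinate separately, so we describe one coordinate.

**Quantizers.** A quantizer with modulus $B$ maps $y$ to a value $u(y)$ with $|u(y)-y|\le\delta B$, where $\delta<1/2$. The map is periodic: $u(y+B)=u(y)+B$, in distribution if it is randomized. The message is $u(y)\bmod B$.

The quantizer has *$M$ levels*, and uses $\log_2M$ bits, if messages lie in a fixed set of $M$ residues. It is *monotone* if $u$ is deterministic and nondecreasing. *Rounding* means that $u(y)$ is the nearest multiple of $\Delta=B/M$.

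**Moniqua.** A receiver at $y_i$ decodes worker $j$'s message as the congruent number $\tilde u_j\in[y_i-B/2,\,y_i+B/2)$. It then adds $\gamma\sum_jW_{ij}(\tilde u_j-u(y_i))$ to its model. The damping parameter $\gamma\in(0,1]$ is called the *slack*. A *decoding error* occurs when $\tilde u_j\ne u(y_j)$ for a neighbor $j$. Until the first such error, the algorithm follows the *ideal run*:

$$\text{D-PSGD:}\qquad x_{k+1}=x_k-\gamma\Lambda u_k-\alpha g_k,\qquad u_k=u(x_k).\tag{1}$$

$$D^2:\qquad y_k=2x_k-x_{k-1}-\alpha g_k+\alpha g_{k-1},\qquad x_{k+1}=y_k-\gamma\Lambda u_k,\qquad u_k=u(y_k).$$

Here $x_{-1}=g_{-1}=0$. Summing the $D^2$ recursion twice gives

$$y_k=-\alpha\sum_{t\le k}g_t-\gamma\sum_{t<k}(k-t+1)\Lambda u_t.\tag{2}$$

A configuration is *safe* if no gradient sequence bounded by $G$ can cause a decoding error. Theorems 2 and 4 of [1] are proved by establishing safety. In a safe configuration, $|u_{k,i}-u_{k,j}|\le B$ for all neighbors $i,j$.

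Both ideal runs satisfy $\bar x_{k+1}=\bar x_k-\alpha\bar g_k$. For $\alpha\le1/L$, the standard descent inequality (see [2] or the supplement of [1]) therefore gives

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{2(f(0)-f^*)}{\alpha K}+\frac{\alpha L\sigma^2}{n}+L^2\mathcal C,\tag{3}$$

where $\mathcal C=\frac1{nK}\sum_{k<K}\sum_i\mathbb E\|x_{k,i}-\bar x_k\|^2$ is the consensus error.

**Failure with one bit.** Our first result concerns the actual run, including any decoding errors.

**Theorem 1.** *Take any $W$ and any two-level quantizer, possibly biased or randomized. Suppose $\gamma\le\frac12-\delta$ and $2B+\alpha\le\frac14$. There is a convex instance depending only on $n$, with $L=G=1$ and $\sigma=0$, on which Moniqua on D-PSGD has $|f'(\bar x_k)|\ge1/12$ for all $k$.*

In [1, Theorem 3], the parameters $\gamma$, $\alpha$ and $B$ all tend to zero as $K$ grows, so Theorem 1 contradicts its conclusion. The proof there treats quantization errors as martingale differences, which bounded error does not imply. Theorem 1 does not cover quantizers whose levels move over time, such as subtractive dithering.

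## 4 Moniqua on D-PSGD

We begin with three limits.

**Theorem 2.** *For Moniqua on D-PSGD, with any slack:*

*(a) On every $W$, a safe monotone quantizer has at least four levels.*

*(b) If the maximum degree is at most $D$ and $\rho\le\rho_0<1$, then for large $n$ every safe configuration has $B\ge c(D,\rho_0)\,\alpha G\log n$. This holds for every quantizer.*

*(c) With rounding, $\alpha L\le1$ and $L\Delta\le G$, some instance has $|f'(\bar x_k)|\ge L\Delta/18$ for all $k$.*

Plain rounding attains all three. Let $P=I-\Lambda/4$ and $\tau=\sum_{t\ge0}\|P^t-J\|_\infty$. Since $\|P^t-J\|_\infty\le\min\{2,\sqrt n\,(1-\frac{1-\rho}4)^t\}$, we have $1\le\tau=O(\log n/(1-\rho))$.

**Theorem 3.** *For every $W$ and every $M\ge4$, rounding with $\gamma=1/4$ and $B\ge4000\,\alpha G\tau$ is safe on D-PSGD. Moreover,*

$$\mathcal C\le d\left(\frac{B}{2M}+\frac{4\alpha G}{1-\rho}\right)^2.$$

**Two bits.** With $M=4$ and the smallest permitted $B$, the last term of (3) is $O(L^2\alpha^2G^2d\log^2n/(1-\rho)^2)$. The corresponding term in the constant-bit analysis of [1] has $\log^4n\log^2K/(1-\rho)^6$ in place of $\log^2n/(1-\rho)^2$.

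**Bits versus accuracy.** With $M=\max(4,\lceil\log n\rceil)$, that term is $O(L^2\alpha^2G^2d/(1-\rho)^2)$, as in [1, Theorem 2]. The spectral gap no longer affects the number of bits. Conversely, Theorem 2(b,c) gives safe rounding an error floor of $\Omega(L^2\alpha^2G^2\log^2n/M^2)$ on every bounded-degree expander, whenever (c) applies. So $\log_2\log n-O(1)$ bits are needed for this accuracy.

## 5 Moniqua on $D^2$

For $D^2$, no choice of modulus permits a small alphabet.

**Theorem 4.** *For every $\varepsilon\in(0,\frac12)$ there are constants $\rho_0<1$ and $C$ with the following property. Let $\gamma_0\in(0,1]$, put $S=\exp(C\log^2(2/\gamma_0))$, and let $n_0\ge S$. There is a positive semidefinite $W$ on $n\in[n_0,Cn_0]$ workers, with $\rho\le\rho_0$ and maximum degree at most $C/\gamma_0$, for which the following holds.*

*If $M\le n^{1/2-\varepsilon}/S$, then for every $\gamma\in[\gamma_0,1]$ and all $B,\alpha,G>0$, Moniqua on $D^2$ with $M$-level rounding makes a decoding error on some instance*

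$$f_i(x)=g_ix,\qquad \textstyle\sum_i g_i=0,\qquad |g_i|\le G,$$

*with exact gradients. The same holds with positive probability for stochastic rounding to the same grid, with independent or shared randomness.*

**Slack does not help.** For constant $\gamma_0$, these networks are bounded-degree expanders. For $\gamma_0=1/\mathrm{polylog}(n)$, the regime of [1, Theorem 3] at polynomial horizons, we still have $S=n^{o(1)}$. Hence the one-bit extension to $D^2$ suggested in [1, Section 5] cannot be obtained by safe rounding with such a slack.

**Rounding is the cause.** The $g_i$ can be arbitrarily small. On such an instance, unquantized $D^2$ keeps the workers arbitrarily close together, and rounded D-PSGD keeps them within two cells of each other (Lemma 2). The ideal run of rounded $D^2$ separates them by at least $n^{1/2-\varepsilon}/S$ cells.

The exponent is optimal. As in [3], assume $\lambda_n>-1/3$. Let $r<1$ be the largest modulus of a root of $z^2-2\lambda z+\lambda$ over $\lambda\in\{\lambda_2,\dots,\lambda_n\}$, and put $H=(1-r)^{-2}$.

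**Theorem 5.** *Rounding with $\gamma=1$, $M\ge13H\sqrt n$ and $B=M\alpha G$ is safe on $D^2$, and $\mathcal C\le25H^2\alpha^2G^2d$.*

By (3), this gives the rate of [1, Theorem 4] with asymptotically half as many bits.

## 6 Conclusions

Modulo rounding needs two bits on D-PSGD and $(\frac12-o(1))\log_2n$ bits in the worst case on $D^2$. The second bound concerns correct decoding, and we do not claim that every decoding error prevents convergence. We leave open whether a nonuniform quantizer can do better on $D^2$, as well as the cases of decreasing step sizes and asynchronous communication.

# Supplementary Material

## A Overview

Section B proves the lower bounds for D-PSGD, and Section C proves the matching upper bound. Sections D and E treat $D^2$ and can be read independently of B and C.

## B Lower Bounds for D-PSGD (Proofs of Theorems 1 and 2)

### B.1 Proof of Theorem 1

Let $Z$ be the set of reals congruent to one of the two levels. Call the points of $Z+B/2$ *barriers*. Every closed interval of length $B$ contains a barrier.

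We claim that communication never carries a worker upward past a barrier. The decoding window of a worker at $x$ contains exactly two points $z<z'$ of $Z$. Its own value $u(x)$ and all the values it decodes belong to $\{z,z'\}$. The smallest barrier at or above $x$ is $z+B/2$.

If $u(x)=z'$, communication does not increase $x$. If $u(x)=z$, then $x\le z+\delta B$ and the increase is less than $\gamma B$. The result is then below $z+B/2$, which proves the claim.

Give $\lfloor n/2\rfloor$ workers the derivative $x-1$ clipped to $[-1,1]$, and give the others $f_i=0$. The latter stay below a barrier in $[0,B]$.

The former stay below a barrier in $[1+B+\alpha,\,1+2B+\alpha]$. Indeed, from $x\ge1$ their gradient step is nonpositive, and from $x<1$ a full iteration ends below $1+B+\alpha$.

Thus $\bar x_k\le\frac12+2B+\alpha\le\frac34$, and $|f'(\bar x_k)|\ge\frac13\cdot\frac14$. ∎

### B.2 Proof of Theorem 2

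**(a)** Write $u=z_l$ on the consecutive nonempty open cells $(t_l,t_{l+1})$. There are $M'\le M$ such cells per period. Communication has no effect while all workers have the same $u$.

Using small gradients, move all workers together into cell $l$. Move two neighbors close to opposite ends of the cell, then push both just outside in the same iteration. Correct decoding in both directions requires

$$t_{l+1}-z_{l-1}<B/2,\qquad z_{l+1}-t_l<B/2.$$

Adding these inequalities and summing over one period gives $3B<M'B$.

**(b)** For neighbors $i,j$, let $v=\Lambda^+(e_i-e_j)$, where $\Lambda^+$ is the pseudoinverse. Use the constant gradient $g=\frac G2(I-J)\operatorname{sign}(v)$. Its mean is zero, so safety and connectivity keep $x_k$ bounded. Sum (1), take the inner product with $v$, divide by the number of iterations and pass to the limit. This gives

$$\tfrac12\alpha G\|v\|_1\le\gamma B\le B.$$

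It remains to find an edge with $\|v\|_1=\Omega(\log n)$. We use the $\ell_1$ Poincaré argument of [14]. For $\psi\perp\mathbf 1$,

$$\sum_{i,j}W_{ij}|\psi_i-\psi_j|\ge\frac{1-\rho}{n}\sum_{i,j}|\psi_i-\psi_j|\ge(1-\rho)\|\psi\|_1.$$

The first inequality is the spectral gap inequality for indicator vectors, integrated over the level sets of $\psi$. Apply it to every row of $\Lambda^+$ and sum. Some edge then has $\|v\|_1\ge(1-\rho)\min_i\|\Lambda^+e_i\|_1$.

Let $V$ be the ball around $i$ of radius $t_1=\lfloor\log n/(2\log(D+1))\rfloor$, so that $|V|\le\sqrt n$. We have

$$\|\Lambda^+e_i\|_1\ge\mathbf 1_V^\top\Lambda^+e_i=\sum_{t\ge0}\left(\mathbf 1_V^\top W^te_i-|V|/n\right).$$

For $n\ge4$, the terms with $t\le t_1$ are at least $1/2$. Every term is at least $-\min(n^{-1/2},n^{1/4}\rho^t)\ge-\rho^{2t/3}$. The sum is therefore at least $t_1/2-O(1/(1-\rho))$.

**(c)** Give $\lfloor n/2\rfloor$ workers the derivative $L(x-\Delta/3)$ clipped to $[-G,G]$, and give the others $f_i=0$. All iterates stay in $[0,\Delta/3]$, so all messages are $0$ and the second group never moves. Hence $\bar x_k\le\Delta/6$ and $|f'(\bar x_k)|\ge L\Delta/18$. ∎

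## C Four Levels Suffice (Proof of Theorem 3)

### C.1 Notation

Rescale so that $\Delta=1$ and $B=M$, and let $\beta=\alpha G/\Delta$. The ideal run is

$$x_{t+1}=x_t+(P-I)u_t+\xi_t,\qquad u_t\in\mathbb Z^n,\quad\|u_t-x_t\|_\infty\le\tfrac12,\quad\|\xi_t\|_\infty\le\beta.\tag{4}$$

Extend it by zero to negative times. Inequalities between a vector and a scalar hold entrywise.

### C.2 Proof of Theorem 3

The hypothesis on $B$ says that $\beta\tau\le M/4000$.

- If $4\le M<20$, then $\beta\tau\le1/160$, and Lemma 2 gives $|u_{t,j}-x_{t,i}|<2\le M/2$.
- If $M\ge20$, Lemma 3 gives $|u_{t,j}-x_{t,i}|\le162\beta\tau+8.5<M/2$.

In both cases every message is decoded correctly.

To bound $\mathcal C$, put $e_t=u_t-x_t$. Then

$$x_t-\bar x_t\mathbf 1=\sum_{s<t}(P^{t-1-s}-J)\big((P-I)e_s+\xi_s\big).\tag{5}$$

Consider an eigenvector of $P$ orthogonal to $\mathbf 1$, with eigenvalue $\lambda\in[\frac12,1-\frac{1-\rho}4]$. Along it, the convolution kernel acting on $e$ has $\ell_1$ norm $1$. The kernel acting on $\xi$ has $\ell_1$ norm at most $4/(1-\rho)$. Young's inequality, summed over eigenvectors and coordinates, gives the stated bound. ∎

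### C.3 Lemmas for D-PSGD

The first lemma converts a bound on time sums into a pointwise bound.

**Lemma 1.** *Let $m$ and $T\ge1$ be integers with $\beta T\le1/10$. Suppose $\sum_{t=0}^s(u_t-m)\le T/2$ for all $0\le s\le T$. Then $u_T\le m+1$. The same holds with signs reversed, and for any time origin.*

*Proof.* Translate so that $m=0$. For $0\le a\le\min(r,s)$ and $r,s\le T$, define the integer

$$\Phi_i(a,r,s)=a+\sum_{t=a}^su_{t,i}+\sum_{t=a}^r(u_{t,i}-1).$$

Suppose some entry of $u_T$ is at least $2$. Then the maximum $\Phi^*$ of these integers is at least $T+3$. Choose a maximizer $(i,a,r,s)$ with $a$ smallest and, subject to that, with $r+s$ smallest. It has four properties.

1. We have $a\ge1$, since for $a=0$ the hypothesis gives $\Phi_i\le T$.
2. We have $u_{a-1,i}\le0$, since decreasing $a$ by one changes $\Phi_i$ by $2(u_{a-1,i}-1)$.
3. We have $u_{r,i}\ge2$. The last sum in $\Phi_i$ is positive, because otherwise maximality in $r$ gives $\sum_{t=a}^s(u_{t,i}-1)\le0$ and hence $\Phi^*\le s+1$. This settles the case $r=a$. For $r>a$, use minimality of $r$.
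4. We have $u_{s,i}\ge1$. For $s>a$, use minimality of $s$. For $s=a$, maximality in $s$ gives $u_{a,i}\ge\sum_{t=a}^ru_{t,i}>0$.

Therefore $R=u_{r,i}+u_{s,i}-2u_{a-1,i}\ge3$. Define $\Psi_j=\Phi_j(a-1,r-1,s-1)$, so that $\Psi_i=\Phi^*-1-R$. Summing (4) over the two intervals gives

$$\tfrac14\big((W-I)\Psi\big)_i\ge x_{r,i}+x_{s,i}-2x_{a-1,i}-2\beta T\ge R-2.2.$$

Hence $(W\Psi)_i\ge\Phi^*+3R-9.8>\Phi^*-1$. By integrality, some $j$ has $\Psi_j\ge\Phi^*$. This contradicts the minimality of $a$. ∎

**Lemma 2.** *If $\beta\tau\le1/160$, then at each time $t$ some integer $m$ satisfies $\|x_t-m\mathbf 1\|_\infty\le0.95$. In particular, $|u_{t,j}-x_{t,i}|\le1.95$ for all $i,j$.*

*Proof.* Let $D=\lceil4\tau\rceil$ and $T=3D+1\le16\tau$, so that $\beta T\le0.1$. We show that at every multiple of $T$, all workers are within $0.85$ of a common integer. Translate so that this holds at time $0$ with the integer $0$.

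If $u_t\le h$ for an integer $h$, then (4) gives

$$x_{t+1,i}\le x_{t,i}+\beta\ \text{ if }u_{t,i}=h,\qquad x_{t+1,i}\le h-\tfrac14+\beta\ \text{ if }u_{t,i}<h.\tag{6}$$

Symmetric lower bounds hold as well. Applying them with $h=\pm1$, induction gives $\|x_t\|_\infty\le0.85+\beta t\le0.95$ for $t\le T$.

By (6), a worker with $u_{t,i}\le0$ at some $t<T$ has $x_{T,i}\le0.85$, and symmetrically from below. So the invariant persists unless some worker outputs $-1$ throughout $[0,T)$, or $+1$ throughout. By symmetry, assume the former.

For an interval $I_0\subset[0,T)$, put $v=\sum_{t\in I_0}u_t$. By (4), $\|(I-P)v\|_\infty\le2$. Since $v-Jv=\sum_t(P^t-J)(I-P)v$, the entries of $v$ differ by at most $4\tau$. Comparing with the worker that always outputs $-1$ gives

$$\sum_{t\in I_0}(u_t+1)\le D.$$

Lemma 1, with $m=-1$ and horizon $t$, now gives $u_t\le0$ for $2D\le t\le3D$. By the last display, every worker outputs $-1$ at least once among these $D+1$ times. Then (6) with $h=0$ gives $x_T\le-0.15$. Thus all workers are within $0.85$ of $-1$. ∎

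**Lemma 3.** *At all times, $\|u_k-\bar x_k\mathbf 1\|_\infty\le E$, where $E=81\beta\tau+4$.*

*Proof.* If $\beta\ge1/100$, then (5) bounds the left side by $\frac12+\tau(\frac14+\beta)\le E$. Otherwise let $T=\lfloor1/(10\beta)\rfloor\ge1/(20\beta)$.

Sum (5) over an interval $[a,b)$ of length $l$. The coefficient of $e_s$ telescopes to $P^{b-1-s}-P^{\max(a-1-s,0)}$. The norms of these coefficients sum to at most $2\tau+2l$. Therefore

$$\Big\|\sum_{t=a}^{b-1}(u_t-\bar x_t\mathbf 1)\Big\|_\infty\le\tau+l\left(\tfrac32+\beta\tau\right).\tag{7}$$

Assume the lemma holds before time $k$, and set $m=\lfloor\bar x_k+E\rfloor-1$. On $[k-T,k]$ we have $|\bar x_t-\bar x_k|\le0.1$. So $u_t\le m+2$ for $k-T\le t<k$.

Consider $\sum(u_t-m)$ over the first $l\le T+1$ times starting from $k-T$.

- If $l\le T/4$, the sum is at most $T/2$.
- If $l>T/4$, then $\tau\le80\beta\tau l$, and (7) bounds the sum by $l(81\beta\tau+3.6-E)<0$.

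Lemma 1 gives $u_k\le m+1\le\bar x_k+E$. The lower bound is symmetric. ∎

## D Lower Bound for $D^2$ (Proof of Theorem 4)

### D.1 Setting

Choose a large even integer $q$ depending on $\varepsilon$, and put $\eta=1/q$ and $\omega=\pi/3$. Then choose $w>0$ sufficiently small in terms of $q$. Constants in $O(\cdot)$ are absolute, and constants in $O_q(\cdot)$ may depend on $q$.

Let $b$ be the smallest even integer with $b\ge1/(w^3\gamma_0)$. Put $m=\lceil\log_2b\rceil$ and $h=m+2\ell+1$, where $\ell\ge1$ is arbitrary.

**The network.** Take a rooted tree with leaves in layer $0$ and root in layer $h$. A vertex in layer $j\ge1$ has $k_j$ children and is joined to each by an edge of weight $p_j/k_j$, where

$$k_j=\begin{cases}b,&j\le m+1,\\ q,&j>m+1,\end{cases}\qquad p_j=\begin{cases}w^2,&j<m,\\ w,&j=m,\\ \omega^2w,&j>m.\end{cases}$$

Join the leaves by a cubic expander with edge weights $1/12$. Cubic graphs with an absolute lower bound on their spectral gap exist for every large even number of vertices, by [15] and Cheeger's inequality.

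Put the remaining weight on the diagonal. Each diagonal entry is at least $1/2$, so $W$ is positive semidefinite. Lemma 4 shows that $1-\rho=\Omega(w^2)$. The degree is at most $b+1$, and

$$b^{m+1}q^{2\ell}\le n\le2b^{m+1}q^{2\ell},\qquad b^{m+1}=\exp\big(O_q(\log^2(2/\gamma_0))\big).\tag{8}$$

Varying $\ell$ gives the sizes required by the theorem.

If $v$ is constant on each layer, with value $v(j)$ on layer $j$, then so is $\Lambda v$, and

$$(\Lambda v)(j)=p_j\big(v(j)-v(j-1)\big)+r_j\big(v(j)-v(j+1)\big).$$

Here $r_j=p_{j+1}/k_{j+1}$ and $p_0=r_h=0$. Thus $r_j\le2w/b$ for $j\le m$, and $r_j=\eta\omega^2w$ for $m<j<h$.

**The instance.** Rescale so that $\Delta=1$. Fix $\gamma\in[\gamma_0,1]$ and put $N=\lfloor(\gamma w)^{-1/2}\rfloor$. Then $\gamma wN^2=1+O(1/N)$ and $b\ge N^2/w^2$. By taking $w$ small, we can make any $O_q(w)$ or $O_q(1/N)$ term below smaller than $\eta$.

Lemma 5 supplies a layer-constant vector $a$ of mean zero. It equals $1/2$ on one layer, has $|a|<1/2$ on the others, and vanishes above layer $m$. Use the constant gradients $g=-\beta a/\alpha$, where $1/\beta$ is a half-integer. The number $\beta>0$ is chosen last and may be arbitrarily small. In particular, $|g_i|\le G$.

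The run is layer-constant. By (2), $y_k=(k+1)\beta a$ and $u_k=0$ as long as $(k+1)\beta<1$. Call the next iteration time $0$. For $t\ge0$,

$$y_t=a_t-\gamma\sum_{s=0}^{t-1}(t-s+1)\Lambda u_s,\qquad a_t=\big(1+\beta(t+\tfrac12)\big)a.\tag{9}$$

**The transform.** Put $F_t=u_t-y_t+a_t$ and $\zeta=\exp(-(\eta+\mathrm i\omega)/N)$. For a sequence $(v_t)$, define

$$\hat v=(1-|\zeta|)\sum_{t\ge0}v_t\zeta^t,$$

so that $|\hat v|\le\sup_t|v_t|$. Since $\sum_{t\ge1}(t+1)\zeta^t=\zeta(2-\zeta)/(1-\zeta)^2$, equation (9) gives, for bounded $u$,

$$\hat u-\frac{\Lambda\hat u}{\mu}=\hat F,\qquad\mu=-\frac{(1-\zeta)^2}{\gamma\zeta(2-\zeta)}=\omega^2w\,(1+O(\eta)).\tag{10}$$

### D.2 Proof of Theorem 4

Suppose no decoding error occurs. The diameter is at most $2h$ and $\bar y_t=0$. Hence $\|u_t\|_\infty\le2hM+1\le3hM$ for all $t$.

**Upper layers.** For $m<j<h$ we have $|\hat F(j)|\le1/2$. With $p=\omega^2w$, row $j$ of (10) reads

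$$\hat u(j-1)=\Big(1+\eta-\frac\mu p\Big)\hat u(j)-\eta\,\hat u(j+1)+\frac\mu p\,\hat F(j).$$

The first two coefficients are $O(\eta)$. Put $V_j=\max(|\hat u(j)|,|\hat u(j+1)|)$. Two applications of this identity give

$$V_{j-2}\le C_0\eta V_j+\tfrac12+O(\eta)\qquad(m+2\le j\le h-1),$$

where $C_0$ is absolute. Iterating $\ell$ times,

$$V_m\le\tfrac12+O(\eta)+3hM(C_0\eta)^\ell.\tag{11}$$

Suppose, for a contradiction, that $3hM(C_0\eta)^\ell\le\eta$. Then $V_m\le\frac12+O(\eta)$.

**Lower layers.** For $j<m$ we have $(p_j+r_j)/|\mu|=O(w)$, and Lemma 5 gives $|\hat F(j)|=O(\eta)$. By (10),

$$\max_{j<m}|\hat u(j)|\le O(\eta)+O(w)\max_{j\le m}|\hat u(j)|.$$

Consequently $\hat u(m-1)=O(\eta)$.

**Layer $m$.** Here $p_m/\mu=\omega^{-2}+O(\eta)$ and $r_m/|\mu|=O(1/b)$. Row $m$ of (10) becomes

$$(1-\omega^{-2})\,\hat u(m)=\hat F(m)+O(\eta).$$

By Lemma 5, $|\hat u(m)|=\sqrt3/\pi+O(\eta)$. Since $\sqrt3/\pi>0.55$, this contradicts $V_m\le\frac12+O(\eta)$ when $q$ is large.

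We conclude that $M>\frac{\eta}{3h}(q/C_0)^\ell$. Choose $q$ with $q^\varepsilon\ge C_0$, so that $(q/C_0)^\ell\ge(q^{2\ell})^{1/2-\varepsilon/2}$. Now (8) and $h\le\log_2n$ give $M>n^{1/2-\varepsilon}/S$, for $C$ large enough.

**Stochastic rounding.** Instead let $a$ equal $1$ on layer $m$, a mean-cancelling constant on layer $0$, and $0$ elsewhere. Keep the original time origin, so that $a_t=(t+1)\beta a$ in (9).

With positive probability, at time $0$ all of layer $m$ rounds to $1$ and every other worker rounds to $0$. Condition on this event and take expectations in (9). All later rounding errors have conditional mean zero. As $\beta\to0$, we get $\hat F(m)\to1-|\zeta|\ge\eta/(2N)$, while every other $\hat F(j)$ tends to $0$.

If decoding is almost surely correct, the three steps above apply to the expectations. They give $V_m\le3hM(C_0\eta)^\ell+o(1)$ and $|\hat F(m)|\le O(V_m)+o(1)$. So the lower bound on $M$ loses only a factor $O(N)$. Since $N\le b$, this factor is absorbed by $S$. ∎

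### D.3 Lemmas for $D^2$

**Lemma 4.** *The network satisfies $1-\rho=\Omega(w^2)$.*

*Proof.* Take any vector $v$ and subtract its mean over the leaves. Let $v^{(j)}$ be its restriction to layer $j$. Write $v^\top\Lambda v=\sum_j\mathcal E_j$, where $\mathcal E_0$ comes from the edges among leaves and $\mathcal E_j$ from the edges between layers $j-1$ and $j$.

Expansion of the leaves gives $\|v^{(0)}\|_2=O(\sqrt{\mathcal E_0})$. Comparing each vertex with the average of its children and using Cauchy–Schwarz gives

$$\|v^{(j)}\|_2\le k_j^{-1/2}\|v^{(j-1)}\|_2+\sqrt{\mathcal E_j/p_j}\le\tfrac12\|v^{(j-1)}\|_2+\sqrt{\mathcal E_j}/w.$$

By Young's inequality, $\|v\|_2^2=O(w^{-2})\,v^\top\Lambda v$. Subtracting the global mean instead can only decrease the left side. Since $W$ is positive semidefinite, the claim follows. ∎

**Lemma 5.** *There is a vector $a$ as described in Section D.1 such that, for all sufficiently small admissible $\beta$, the ideal run satisfies*

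$$|\hat F(j)|=O(\eta)\quad(j<m),\qquad|\hat F(m)|=(1-\omega^{-2})\frac{\sqrt3}{\pi}+O(\eta).$$

*Proof.* Let $T=q^2N$. We have $|F_t(j)|\le1+\beta(t+1)$ and $|\zeta|^T=e^{-q}$. So times after $T$ contribute $O(\eta)$ to $\hat F$, and it suffices to describe the run for $t\le T$.

**Step 1: higher layers barely affect lower ones.** On layer-constant vectors, $\gamma\Lambda$ has maximum norm $O(N^{-2})$. By (9),

$$\|u_t\|_\infty\le2+O(q^2/N)\sum_{s<t}\|u_s\|_\infty.$$

Gronwall's inequality gives $\|u_t\|_\infty=O_q(1)$ for $t\le T$. For $j\le m$, the terms of (9) involving $r_j$ therefore total $O_q(\gamma wT^2/b)=O_q(1/b)$. Since $1/b\le\gamma w^3$, for small $w$ and $\beta$ we obtain

$$\Big|\,y_t(j)-a(j)-\gamma p_j\sum_{s<t}(t-s+1)\big(u_s(j-1)-u_s(j)\big)\Big|<\frac{\gamma w^2}{4}\qquad(j\le m).\tag{12}$$

The sum is absent when $j=0$.

**Step 2: doubling a block of pulses.** For $1\le j<m$, measure position by $z=(y-\frac12)/(\gamma w^2)$. First ignore the error in (12). A layer near the threshold $1/2$, whose input from below is $c_t=u_t(j-1)$, then obeys

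$$z_{t+1}=z_t+v_t+2(c_t-u_t),\qquad v_{t+1}=v_t+c_t-u_t,\qquad v_0=0.$$

It outputs $u_t=1$ when $z_t>0$ and $u_t=0$ when $z_t<0$. Its starting point is ours to choose through $a(j)$. We use three kinds of layer.

*A trigger.* Take $a(j)=1/2$ and zero input. The choice of time origin gives $u_0=1$. Then $z_1=-2$ and $v_1=-1$, so the layer emits exactly one pulse.

*One pulse to two.* Start at $z_0=-1/2$, with a single input pulse at time $0$. The next positions are $3/2$, $1/2$ and $-3/2$, after which $z$ keeps decreasing. The layer emits two consecutive pulses.

*From $k\ge2$ pulses to $2k-2$ or $2k-1$.* Let the input be one block of $k$ consecutive pulses. Start at $z=\chi-k-k(k+3)/2$, where $\chi\in\{\frac12,\,k-\frac12\}$. The block raises $z$ to $\chi-k<0$ and raises $v$ to $k$. One step later, $z=\chi$. After emitting $l$ pulses, the layer has

$$z=\chi+\frac{l(2k-3-l)}2,\qquad v=k-l.$$

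This position first becomes negative at $l=2k-2$ if $\chi=\frac12$, and at $l=2k-1$ if $\chi=k-\frac12$. At that point $v\le0$, so no further pulses occur.

Working backward through $k\mapsto\lfloor k/2\rfloor+1$, we can reach a block of exactly $N$ pulses from a trigger in at most $\log_2N+3$ layers. The block lengths sum to $O(N)$. Place these layers so that the last is layer $m-1$. There is room because $m\ge\log_2(N^2/w^2)$.

Set $a=0$ on the unused layers $1\le j<m$, and set $a(m)=-1/4$. Choose $a(0)$ to make the mean zero, which gives $a(0)=O(1/b)$. Layer $0$ and the unused layers output $0$ up to time $T$.

Apart from the trigger at time $0$, all the positions $z$ above are at distance at least $1/2$ from zero. They also satisfy $|z|=O_q(N^2)$, that is, $|y-\frac12|=O_q(w)$, so no other threshold is approached. The error in (12) is less than $1/4$ in the units of $z$. By induction on $t$, the ideal run has exactly the outputs just described for all $t\le T$.

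For $j<m$ and $t\le T$, it follows that $F_t(j)=u_t(j)+O_q(w)$, and $u_t(j)$ equals $1$ at most $N$ times and $0$ otherwise. Since $(1-|\zeta|)N\le\eta$, we get $|\hat F(j)|=O(\eta)$.

**Step 3: layer $m$ oscillates.** Layer $m-1$ emits its $N$ pulses starting at a time $t_1=O(N)$. In the time variable $s=(t-t_1)/N$, equation (12) for $j=m$ is a Riemann sum, with mesh $1/N$, for the integrated form of

$$Y''=\mathbf 1_{[0,1)}-[Y],\qquad Y(s)=-\tfrac14\ \text{ for }s\le0,$$

where $[Y]$ is the nearest integer to $Y$.

The solution reaches $1/4$ with speed $1$ at $s=1$, and reaches $1/2$ at $s=5/4$. From then on it is periodic with period $6$ and satisfies $|Y|\le1$. In each period, $[Y]$ takes the values $1,0,-1,0$ for durations $2,1,2,1$. Every threshold is crossed at speed $1$.

For $t\le T$, we claim that $y_t(m)=Y(s)+O_q(1/N)$, and that $u_t(m)=[Y(s)]$ except at $O_q(1)$ times. Argue by induction over the $O(q^2)$ crossings. If the outputs have so far disagreed at $O_q(1)$ times, then the positions differ by $O_q(1/N)$, and so do the velocities $N(y_{t+1}(m)-y_t(m))$ and $Y'$. Near the next crossing the speed is close to $1$. The discrete run therefore crosses once, within $O_q(1)$ steps of $Y$, which continues the induction.

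Let $\kappa$ be the Fourier coefficient $\frac16\int[Y]e^{-\mathrm i\omega s}\,ds$, taken over one period. Then

$$|\kappa|=\frac16\cdot2\cdot\frac{2\sin\omega}{\omega}=\frac{\sqrt3}{\pi}.$$

Since $Y''=-[Y]$ in the periodic regime, the corresponding coefficient of $Y$ is $\kappa/\omega^2$. That of the rounding error $[Y]-Y$ is therefore $(1-\omega^{-2})\kappa$.

Finally, $F_t(m)$ is the rounding error plus $-\frac14+O(\beta(t+1))$. The constant contributes $O((1-|\zeta|)/|1-\zeta|)=O(\eta)$ to the transform. The times before the periodic regime also contribute $O(\eta)$. Up to a factor of modulus one,

$$\hat F(m)=\eta\int_{5/4}^\infty\big([Y]-Y\big)e^{-(\eta+\mathrm i\omega)s}\,ds+O(\eta)=(1-\omega^{-2})\kappa+O(\eta).$$

The last equality follows by summing the geometric series over periods. ∎

## E Upper Bound for $D^2$ (Proof of Theorem 5)

For $\lambda\in[0,1)$, the roots of $z^2-2\lambda z+\lambda$ have modulus $\sqrt\lambda$. For $\lambda\in(-\frac13,0)$, they have modulus at most $|\lambda|+\sqrt{\lambda^2+|\lambda|}<1$. So $r<1$.

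Write $u_k=y_k+e_k$, where $\|e_k\|_\infty\le\alpha G/2$. Project (2) onto an eigenvector of $W$ with eigenvalue $\lambda\ne1$. As formal power series in $\zeta$,

$$(1-2\lambda\zeta+\lambda\zeta^2)\,y(\zeta)=-(1-\zeta)\,\alpha g(\zeta)-(1-\lambda)(2\zeta-\zeta^2)\,e(\zeta).$$

The $t$-th coefficient of $1/(1-2\lambda\zeta+\lambda\zeta^2)$ is at most $(t+1)r^t$ in modulus, uniformly over these eigenvalues. These bounds sum to $H$. Since $1-\lambda\le4/3$,

$$\|y_k-\bar y_k\mathbf 1\|_2\le H\sqrt n\left(2\alpha G+4\cdot\tfrac12\alpha G\right)=4H\sqrt n\,\alpha G.$$

It follows that $|u_{k,j}-y_{k,i}|\le(4\sqrt2\,H\sqrt n+\frac12)\alpha G<B/2$, which proves safety. Also $x_{k+1}=Wy_k-\Lambda e_k$, so $\|x_{k+1}-\bar x_{k+1}\mathbf 1\|_2\le5H\sqrt n\,\alpha G$. Summing over the $d$ coordinates gives the bound on $\mathcal C$. ∎
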